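# Constant-Factor Planning in Multi-Agent MDPs with Matroid Interference When Agents Can Wait

Claude

*Autonomous unpublished manuscript*

**Abstract.** Known planning guarantees for multi-agent Markov decision processes (MMDPs) with submodular rewards rely on independent or nearly independent transitions. We study agents that block one another outright. Each of the $m$ agents is a communicating MDP that can wait in place. The state-action pairs executed in one step must be independent in a matroid, and the reward is a monotone submodular function of those pairs. We give a randomized polynomial-time algorithm whose policy earns at least $1/25$ of the optimal centralized average reward. The bound has no additive loss and does not depend on the number of agents, the matroid, or any mixing time. Agents choose actions by local stationary policies, and an arbiter decides only when those actions are executed. For conflict graphs in which no state-action pair has more than $k$ mutually compatible neighbors, the same method achieves $1/(25k)$, which is order-optimal unless $\mathrm{NP}\subseteq\mathrm{BPP}$. If agents cannot wait, the optimum is NP-hard to approximate within $m^{1-\epsilon}$, even for unit-capacity resources.

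## I. Introduction

Robot fleets, patrol teams and mobile sensor networks are naturally described by MMDPs. The joint state space is exponentially large in the number of agents, so an efficient planner must exploit structure.

The best understood structure combines transition independence (TI) [2] with submodular rewards. Greedy selection of local policies then achieves half of the optimum [3], [4]. However, TI fails as soon as two agents compete for a doorway, a charger or a radio channel.

Sahabandu, Niu, Clark and Poovendran [1] asked for scalable planning with guarantees when transitions are coupled, and their case studies concern congestion. They assume that other agents change an agent's transition law by at most $\delta$ in total variation. Their bound has an additive loss of $4R_{\max}\overline\lambda m\delta$, where $R_{\max}$ is the largest reward and $\overline\lambda$ is an ergodicity coefficient of the joint chain. One contested doorway can make $\delta=1$, and the bound is then vacuous.

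The difficulty with strong interference is that blocking correlates the agents. When they mix slowly, these correlations can build up over an arbitrarily long time. We avoid this by scheduling the agents so that a form of independence holds *exactly* in steady state. For communicating agents that can wait in place, and for monotone submodular rewards, our contributions are as follows.

- For every matroid interference constraint, we compute in randomized polynomial time a policy that earns $1/25$ of the optimal centralized average reward. To our knowledge, this is the first constant ratio for general agent dynamics under such constraints, even for additive rewards.
- The policy is built on an auction with an explicit stationary law. We compute reserve prices under which every state-action pair has a bounded expected price, in any matroid.
- For conflict graphs with at most $k$ mutually compatible neighbors per vertex, we obtain the ratio $1/(25k)$. The order in $k$ is optimal unless $\mathrm{NP}\subseteq\mathrm{BPP}$.
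- For threshold congestion of any severity, where a failed attempt leaves the agent in place, we obtain the ratio $1/50$.

Our model does not contain that of [1]. It has no separate environment state, its reward is submodular in the executed state-action pairs, and waiting uses no resource. Our policy also uses an arbiter. We show that the ability to wait cannot be dropped.

Section II reviews related work, and Section III collects background. Section IV gives the model and algorithm, and Section V proves the guarantee. Section VI treats congestion and hardness. Section VII concludes.

## II. Related Work

Submodular planning with independent transitions is studied in [3], [4], and with trajectory rewards in [5]. Results for coupled transitions typically assume weak coupling or decay of influence [1], [6], [7]. The perturbation bound in [7], for example, excludes hard capacity and collision constraints.

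Weakly coupled MDPs allow shared budgets, but the guarantees in [8], [9] are asymptotic in the population size. Matroid blocking bandits admit the ratio $1-1/\mathrm e$ [10]. There, the only state of an arm is a countdown after each play. Closed queueing networks give approximation ratios for fleets of identical vehicles [11]. Our agents are distinct, general MDPs, and each may meet a different constraint in every state.

Our stationary law uses the partial balance principle of product-form networks [12], [14]. With zero reserve prices, integrating out the bids in our auction gives the weights of an order-independent queue [13]. Emulating a product-form network in discrete time was used in [15] to bound wireless delays. Our conflict-graph arbiter uses heaps of pieces [16].

The reserve prices play a role similar to the chain decomposition in online contention resolution [17], and the charging argument in Lemma 11 is of the kind used for matroid prophet inequalities [18]. We also use continuous greedy [19] and a standard construction for monotone homogeneous maps [20]. The main new steps are the auction, its exact implementation in synchronous time, and the price bound in Lemmas 8 and 9.

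## III. Background and Preliminaries

This section gives the facts about submodular functions, matroids and probability that we use.

### A. Submodularity and Matroids

Let $E$ be a set of size $n$. Throughout, $f:2^E\to\mathbb R_+$ is monotone and submodular with $f(\emptyset)=0$. Write $f(e\mid T)=f(T\cup\{e\})-f(T)$ and $x(T)=\sum_{e\in T}x_e$. The random set $R(x)$ contains each $e$ independently with probability $x_e$, and $F(x)=\mathbf E f(R(x))$.

**Lemma 1.** *Let $Z,\Lambda\subseteq E$ be independent random sets with $\Pr(e\in\Lambda)\ge p$ for all $e$. Then $\mathbf E f(Z\cap\Lambda)\ge p\,\mathbf E f(Z)$.*

*Proof:* Fix $Z=\{e_1,\dots,e_l\}$. By submodularity, $f(Z\cap\Lambda)\ge\sum_j\mathbf 1\{e_j\in\Lambda\}f(e_j\mid\{e_1,\dots,e_{j-1}\})$. Take expectations. ∎

Consider a matroid on $E$ with rank function $r$, in which all singletons are independent. Its polytope is $\{x\ge0:x(T)\le r(T)\ \forall T\}$. For $w\in\mathbb R_+^E$, write $\{w\ge\lambda\}$ for $\{e:w_e\ge\lambda\}$ and define

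$$h(w)=\int_0^\infty r(\{w\ge\lambda\})\,d\lambda,\qquad \theta_e(w)=\max\{\lambda: e\in\operatorname{span}\{w\ge\lambda\}\}.$$

Then $h(w)$ is the maximum weight of an independent set [21]. The following facts follow from these two descriptions of $h$. The operations $\vee$, $\wedge$, $\exp$ and $(\cdot)_+$, and addition of a scalar, act coordinatewise.

- **(F1)** The function $h$ is convex and nondecreasing, and $h(w\vee w')+h(w\wedge w')\le h(w)+h(w')$. For $x$ in the matroid polytope, $h(w)\ge x\cdot w$. In particular, $h(w)\ge\max_e w_e$.
- **(F2)** The map $\theta$ is nondecreasing, $w_e\le\theta_e(w)\le h(w)$, and $\{\theta(w)\ge\lambda\}=\operatorname{span}\{w\ge\lambda\}$. The function $h-\theta_e$ is the maximum-weight function of the contraction by $e$, so it is convex and nondecreasing.
- **(F3)** Raising $w_e$ to $u$ increases $h$ by $(u-\theta_e(w))_+$ and changes $\theta_e$ to $\max\{u,\theta_e(w)\}$.

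### B. Probabilistic Tools

**Lemma 2 (FKG inequality [22]).** *Let a probability density $p$ on $\mathbb R^n$ satisfy $p(v\vee v')p(v\wedge v')\ge p(v)p(v')$. Reweighting $p$ by a bounded, nonnegative, nondecreasing factor cannot lower the mean of a nondecreasing function. Reweighting by a nonincreasing one cannot raise it.*

**Lemma 3 ([23]).** *Let $g:\mathbb R^n\to\mathbb R$ be convex, $M$-Lipschitz and given by an evaluation oracle, with $g(0)\le M$ and $g(v)\ge\|v\|/M$. A randomized algorithm estimates $\int\exp(-g)$ within a factor $1\pm\eta$, with high probability, in time polynomial in $n$, $M$ and $1/\eta$.*

**Lemma 4 ([24, Chs. 10, 13]).** *Suppose a Markov chain on a Borel space has an invariant probability measure $\mu$. Suppose a state $\alpha$ is reachable with positive probability from every state and has a self-loop of positive probability. Then the law of the chain started at $\alpha$ converges to $\mu$ in total variation.*

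## IV. Problem Formulation and Proposed Algorithm

### A. System Model and Problem Formulation

Agent $i\in\{1,\dots,m\}$ has finite state and action sets $S_i$ and $A_i$. A *move* is a triple $e=(i,s,a)$. Let $E_i$ be the set of moves of agent $i$, and let $E=\bigcup_iE_i$. Executing $e\in E_i$ sends the agent to $s'$ with rational probability $P(e,s')$. Each agent is *communicating*, meaning that its chain under uniformly random actions is irreducible.

Interference is described by a family $\mathcal I\subseteq2^E$ of *feasible* sets. At each time $t$, the team executes a set $I_t\in\mathcal I$. This set contains at most one move per agent, taken at that agent's current state. These agents make independent transitions, all other agents wait in place, and the team earns $f(I_t)$.

If an infeasible set is attempted, any rule may decide which feasible subset is executed. Our policy never attempts one. A reward for staying in a state can be modeled by a self-loop action.

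**Definition 1.** Interference is of *type (M)* if $\mathcal I$ is the family of independent sets of a matroid and contains all singletons. In this case we set $k=1$. It is of *type (G)*, with a given parameter $k\ge2$, if $\mathcal I$ is the family of independent sets of a graph on $E$ in which no neighborhood $N(e)$ contains more than $k$ pairwise nonadjacent vertices.

Type (M) includes cell capacities, nested zone capacities, moves that need one of several compatible resources, and moves that need disjoint routes to a base station. Type (G) includes moves that each occupy at most $k$ exclusive cells.

Let $\mathrm{OPT}$ be the supremum of $\limsup_T\frac1T\sum_{t<T}\mathbf Ef(I_t)$ over all initial states and all centralized, history-dependent, randomized policies. The goal is to earn a constant fraction of $\mathrm{OPT}$. We have a value oracle for $f$ and an independence oracle for the matroid. Exponential random variables drawn by the policy are treated as exact real numbers.

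### B. Proposed Algorithm

The algorithm has three parts: local policies, an arbiter, and a schedule.

**Local policies.** Let $\mathcal P$ be the matroid polytope for type (M), and $\{x\ge0:x(N(e))\le k\ \forall e\}$ for type (G). Let $Q$ consist of all $x\in\mathcal P$ that satisfy $x(E_i)\le1$ and

$$\sum_{a}x_{(i,s,a)}=\sum_{e\in E_i}x_eP(e,s)\qquad\text{for all } i \text{ and } s\in S_i.\tag{1}$$

Fix $\kappa=1/200$. Set $\zeta=1/4$ for type (M) and $\zeta=1/(6k)$ for type (G).

**Lemma 5.** *In randomized polynomial time one can find, with high probability, $x\in Q$ and $\bar x\in\mathcal P$ such that $0<x_e\le\bar x_e$ and $\bar x_e\ge\kappa/n$ for all $e$, and*

$$F(\zeta x)\ge(1-\kappa)^2(1-\exp(-\zeta))\,\mathrm{OPT}.$$

The proof is in the appendix. Put $z=\zeta x$ and define

$$q_i(s)=\frac{\sum_a z_{(i,s,a)}}{z(E_i)},\qquad \pi_i(a\mid s)=\frac{z_{(i,s,a)}}{\sum_{a'}z_{(i,s,a')}}.$$

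Agent $i$ always chooses its actions from $\pi_i$.

**The arbiter.** An agent that has chosen a move posts it as a request.

**Definition 2.** An *arbiter* is a Borel space $\Omega$ of *boards* with a finite measure $\omega$. A board $\sigma$ has a set $X(\sigma)\subseteq E$ of pending requests, at most one per agent, and a set $W(\sigma)\subseteq X(\sigma)$ of *winners*. Let $\Omega_i$ be the set of boards with no request of agent $i$. A winner $e$ can be deleted, giving $\sigma-e$. A move $e\in E_i$ can be inserted into $\sigma\in\Omega_i$, giving a possibly random board $\sigma+e$. We require the following.

- **(A1)** Exactly one board has no requests, and it has positive measure. Every other board has a winner.
- **(A2)** We have $(\sigma+e)-e=\sigma$. Insertion of $e\in E_i$ maps $\omega$ restricted to $\Omega_i$ to $\omega$ restricted to $\{\sigma:e\in W(\sigma)\}$.
- **(A3)** Along any sequence of insertions and deletions, the requests that are pending throughout and are winners at some moment form a feasible set.

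For type (G) we use the *heap arbiter*. A board is a set of requests together with an acyclic orientation of the subgraph they induce, and $\omega$ is counting measure. The winners are the sinks. A new request is inserted as a sink.

For type (M) we use the *auction arbiter*. It has reserve prices $\beta\in\mathbb R_+^E$ with $\theta(\beta)=\beta$, computed in Lemma 9.

- A board is a vector of bids $w\ge\beta$. Its pending requests are the moves with $w_e>\beta_e$, and their bids are distinct.
- A pending $e$ is a winner if $e\notin\operatorname{span}\{e'\ne e:w_{e'}\ge w_e\}$.
- Insertion sets $w_e$ to $\theta_e(w)$ plus an independent exponential variable of mean one. Deletion resets $w_e$ to $\beta_e$.
- The measure $\omega$ has density $\exp(-h(w))$ with respect to the *reference measure*. This is the product over $e$ of a unit atom at $\beta_e$ plus Lebesgue measure on $(\beta_e,\infty)$.

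**The schedule.** Algorithm 1 runs in rounds of two time steps. An agent with no pending request is *resting*. For $Y\subseteq E$, the greedy set $G(Y)$ is built by repeatedly adding the element of $Y$ with the largest marginal value among those that preserve feasibility, until no element can be added. Ties are broken in a fixed order.

> **Algorithm 1: Local policies with arbitrated timing**
>
> Start with the empty board and repeat the following round.
>
> 1. **Sweep** (computation only). For $i=1,\dots,m$, apply the one case, if any, that holds when $i$ is reached.
>    - If $i$ is resting in state $s$, then with probability $z(E_i)$ draw $a\sim\pi_i(\cdot\mid s)$ and insert $(i,s,a)$ in phase 1.
>    - If the request of $i$ is a winner in phase 1, promote it to phase 2.
>    - If the request of $i$ is a winner in phase 2, delete it.
> 2. **First time step.** Execute $G(Y)$, where $Y$ is the set of requests inserted in this sweep.
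> 3. **Second time step.** Execute the requests promoted in this sweep that have not yet been executed.

A request stays on the board until a sweep deletes it, even if it has already been executed. The first time step collects the reward that we count. The second ensures that no agent falls behind the board.

## V. Optimality Analysis

The analysis has three stages. We first find the exact stationary law of Algorithm 1. We then show that every agent rests with constant probability. Finally, we bound the reward.

### A. The Stationary Law

**Lemma 6.** *Both arbiters satisfy (A1)–(A3).*

*Proof:* For heaps, every nonempty acyclic orientation has a sink. Inserting $e$ is a bijection from $\Omega_i$ onto the boards in which $e$ is a sink. If two adjacent requests are pending throughout, their edge keeps its direction, so its tail is never a winner.

For the auction, $\omega$ is finite because $h(w)\ge\max_ew_e$, and the empty board has measure $\exp(-h(\beta))$. Let $e$ be the pending request with the highest bid. Every other move with a bid at least $w_e$ lies in $\{\beta\ge w_e\}$. This set equals its own span, since $\theta(\beta)=\beta$, and it does not contain $e$. Hence $e$ is a winner, which proves (A1).

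Take $w\in\Omega_i$ and $e\in E_i$, and raise $w_e$ to $u>\beta_e$. Then $e$ is a winner exactly when $u>\theta_e(w)$. By (F3), the measure of these boards is $\omega(dw)\exp(-(u-\theta_e(w)))\,du$. This proves (A2), since ties form a null set.

Finally, requests that are pending throughout keep their bids. If some of them form a circuit, its lowest bidder is always spanned by the others and is never a winner. This proves (A3). ∎

The requests promoted in a sweep are pending throughout that sweep. By (A3) they form a feasible set, so Algorithm 1 is a valid policy. Each request is executed exactly once before it is deleted.

A *configuration* consists of the board, the phases of the pending requests, and the states of the resting agents. The sweeps do not read the outcome of a move $e$ until its request is deleted, and its execution time does not depend on that outcome. We may therefore regard the outcome as drawn from $P(e,\cdot)$ at deletion. The configurations at the starts of rounds thus form a Markov chain.

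**Proposition 1.** *From any initial joint state, the law of the configuration converges in total variation to*

$$\mu\ \propto\ \omega(d\sigma)\prod_{e\in X(\sigma)}z_e\prod_{i\text{ resting}}q_i(s_i),\tag{2}$$

*where every assignment of phases has this same weight. In a round started from $\mu$, the inserted set has the form $Y=Z\cap\Lambda$. Here $\Lambda$ is the union of the sets $E_i$ of the resting agents. The set $Z$ is independent of $\Lambda$ and contains at most one move per agent, independently across agents, with $\Pr(e\in Z)=z_e$.*

*Proof:* We show that the update of each agent $i$ preserves $\mu$. Configurations in which $i$ has a losing request are unchanged. Group the remaining configurations by the board without the request of $i$, together with the phases and states of the other agents.

By (A2), the relative weights within a group are $q_i(s)$ for resting at $s$, and $z_e$ for holding the winner $e$ in each of the two phases. In the latter cases, the conditional law of the board is the law of insertion. After the update:

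- Phase 1 of $e=(i,s,a)$ has weight $q_i(s)z(E_i)\pi_i(a\mid s)=z_e$.
- Phase 2 of $e$ has the former weight of phase 1, which is $z_e$.
- Resting at $s$ has weight $(1-z(E_i))q_i(s)+\sum_{e\in E_i}z_eP(e,s)$, which equals $q_i(s)$ by (1).

The conditional laws of the boards are also preserved. Hence $\mu$ is invariant.

With positive probability, nobody inserts during $2m$ consecutive sweeps. By (A1), each such sweep of a nonempty board promotes or deletes a request, so the board empties. A lone request is always a winner. Since $z>0$ and the agents are communicating, they can then be led one at a time to their initial states. The initial configuration also has a self-loop, so Lemma 4 gives convergence.

Under (2), given the board, the resting agents have independent states with laws $q_i$. Each therefore independently inserts its move $e$ with probability $z_e$. This is the claimed description of $Y$. ∎

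### B. Reserve Prices and the Probability of Resting

Proposition 1 is useful only if each agent rests often. A bound on the average price is not enough, because one expensive move can stall a valuable agent. We choose $\beta$ to control the price of every move.

Consider type (M), and put $y=\bar x/2$. Then $2z\le y$ and $2y\in\mathcal P$. For any $\beta\ge0$, define a probability measure on $\mathbb R^E$ and a map $\Phi$ by

$$\nu_\beta(dv)\propto\exp\big(y\cdot v-h(v\vee\beta)\big)\,dv,\qquad \Phi_e(\beta)=\frac1\kappa\log\mathbf E_{\nu_\beta}\exp\big(\kappa\,\theta_e(v\vee\beta)\big).$$

Both are well defined, because (F1) and (F2) give

$$h(v\vee\beta)-\kappa\theta_e(v\vee\beta)-y\cdot v\ \ge\ 2(1-\kappa)\,y\cdot v_+-y\cdot v\ \ge\ \frac{\kappa}{4n}\|v\|_1.\tag{3}$$

By (F1), $\nu_\beta$ satisfies the hypothesis of Lemma 2.

**Lemma 7.** *The map $\Phi$ is nondecreasing, $\Phi(\beta)\ge\beta$, and $\Phi(\beta+c)=\Phi(\beta)+c$ for scalars $c\ge0$.*

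*Proof:* The second claim follows from (F2), and the third follows by translating $v$. For the first, let $\beta\le\beta'$ and $v\le v'$, and put $w=v\vee\beta$ and $w'=v'\vee\beta$. Since $(w\vee\beta')\wedge w'\ge w$, (F1) gives

$$h(w\vee\beta')+h(w')\ge h(w'\vee\beta')+h(w).$$

Thus the bounded ratio $d\nu_{\beta'}/d\nu_\beta\propto\exp(h(v\vee\beta)-h(v\vee\beta'))$ is nondecreasing in $v$. The function $\theta_e(v\vee\beta)$ is nondecreasing in both $v$ and $\beta$, so Lemma 2 applies. ∎

The next lemma is the key estimate. For $c\in\mathbb R_+^E$, let $V(c)=h(c)-y\cdot c$. Since $2y\in\mathcal P$,

$$V(c)\ge \tfrac12h(c)\ge\max\Big\{y\cdot c,\ \tfrac12\max_ec_e\Big\}.\tag{4}$$

**Lemma 8.** *For every $\beta\ge0$,*

$$V\big(\exp(\kappa\Phi(\beta))\big)\le\frac{1-\kappa}{1-2\kappa}\,V\big(\exp(\kappa\beta)\big).$$

*Proof:* Let $v\sim\nu_\beta$ and $w=v\vee\beta$. Put $c=\exp(\kappa\beta)$ and $c'=\exp(\kappa\Phi(\beta))=\mathbf E\exp(\kappa\theta(w))$.

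Let $B$ be a maximum-weight basis for $w$. It is also one for $\exp(\kappa w)$. By (F2), the level sets of $w$ and $\theta(w)$ have equal ranks. Therefore

$$h(\exp(\kappa\theta(w)))=\sum_{e\in B}\exp(\kappa w_e)\le h(c)+\sum_{e\in B}\big(\exp(\kappa w_e)-c_e\big).\tag{5}$$

Fix $e$ and condition on the other coordinates of $v$. Let $\tau$ be the value of $\theta_e$ when $w_e$ is replaced by $\beta_e$. If $v_e>\tau$, then $e\in B$. If $\beta_e<v_e<\tau$, then $e\notin B$. If $v_e\le\beta_e$, then $\exp(\kappa w_e)=c_e$. So the contribution of $e$ to the last sum is almost surely $\mathbf 1\{v_e>\tau\}(\exp(\kappa v_e)-c_e)$.

By (F3), $\theta_e(w)=\max\{\tau,v_e\}$, and the conditional density of $v_e$ is proportional to

$$\exp\big(y_e(v_e-\tau)-(v_e-\tau)_+\big).$$

This function has mass $1/y_e$ below $\tau$ and mass $1/(1-y_e)$ above $\tau$. Hence the conditional probability of $v_e>\tau$ is exactly $y_e$. Against the same function, $\mathbf 1\{v_e>\tau\}\exp(\kappa v_e)$ and $\exp(\kappa\theta_e(w))$ integrate respectively to

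$$\frac{\exp(\kappa\tau)}{1-y_e-\kappa}\qquad\text{and}\qquad\exp(\kappa\tau)\Big(\frac1{y_e}+\frac1{1-y_e-\kappa}\Big).$$

Their ratio is $y_e/(1-\kappa)$, whatever the value of $\tau$. The expected contribution of $e$ is therefore $y_ec'_e/(1-\kappa)-y_ec_e$.

Take expectations in (5) and use the convexity of $h$ to obtain

$$h(c')\le h(c)+\frac{y\cdot c'}{1-\kappa}-y\cdot c.$$

Equivalently, $V(c')\le V(c)+\frac{\kappa}{1-\kappa}\,y\cdot c'$. By (4), $y\cdot c'\le V(c')$, and the claim follows. ∎

**Lemma 9.** *Let $\gamma=1+6\kappa$. In randomized polynomial time one can find, with high probability, $\beta\ge0$ such that $\theta(\beta)=\beta$ and*

$$\mathbf E_{\nu_\beta}\theta_e(v\vee\beta)\le\beta_e+\gamma\qquad\text{for every } e.$$

*Proof:* Let $L=\lceil\kappa^{-2}\log(2n)\rceil$. We have $V(\mathbf 1)\le n$ and $\log\frac{1-\kappa}{1-2\kappa}\le\kappa(1+4\kappa)$. Applying Lemma 8 $L$ times and then (4) bounds the $L$-th iterate of $\Phi$:

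$$\Phi^L(0)\le L(1+4\kappa)+\kappa^{-1}\log(2n)\le L(1+5\kappa).$$

Starting from $\beta^0=0$, compute vectors with $\Phi(\beta^j)\le\beta^{j+1}\le\Phi(\beta^j)+\kappa$. By Lemma 7 and induction, $\beta^j\le\Phi^j(0)+j\kappa\le L\gamma$ for $j\le L$. Define the coordinatewise minimum

$$\beta=\min_{0\le j<L}\big(\beta^j+(L-j)\gamma\big).$$

Lemma 7 gives

$$\Phi(\beta)\le\min_{0\le j<L}\big(\beta^{j+1}+(L-j)\gamma\big)=\gamma+\min_{1\le j\le L}\big(\beta^{j}+(L-j)\gamma\big)\le\gamma+\beta.$$

The last step holds because the term for $j=L$ is at most $L\gamma$, which is the term for $j=0$.

The level sets of $v\vee\beta$ and $v\vee\theta(\beta)$ have the same spans. Hence $\Phi(\theta(\beta))=\Phi(\beta)\le\theta(\beta)+\gamma$. Replace $\beta$ by $\theta(\beta)$, which is fixed by $\theta$. Jensen's inequality now gives the stated bound.

It remains to compute the iterates. Each $\exp(\kappa\Phi_e(\beta^j))$ is a ratio of two integrals $\int\exp(-g)$, where

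$$g(v)=h(v\vee\beta^j)-\kappa'\theta_e(v\vee\beta^j)-y\cdot v,\qquad\kappa'\in\{\kappa,0\}.$$

The function $h-\kappa'\theta_e=(1-\kappa')h+\kappa'(h-\theta_e)$ is convex and nondecreasing, so $g$ is convex. Moreover, $g$ is $2$-Lipschitz in $\ell_1$, has $g(0)\le nL\gamma$, and obeys the lower bound (3). Lemma 3 therefore estimates $\Phi_e(\beta^j)$ within $\kappa/2$ in polynomial time. Adding $\kappa/2$ to the estimate gives $\beta_e^{j+1}$. ∎

**Lemma 10.** *Under $\mu$, every agent rests with probability at least $1/(2+3\kappa)$ for type (M), and at least $3/4$ for type (G).*

*Proof:* Type (G) is treated in the appendix. For type (M), sum (2) over phases and states. With respect to the reference measure, the bid vector has density proportional to

$$\mathbf 1\{\text{at most one request per agent}\}\,\exp(-h(w))\prod_{e:\,w_e>\beta_e}2z_e .$$

Under $\nu_\beta$, the vector $w=v\vee\beta$ has density proportional to

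$$\exp(-h(w))\prod_{e:\,w_e>\beta_e}y_e\exp\big(y_e(w_e-\beta_e)\big).$$

Since $2z\le y$, the ratio of the first density to the second is bounded and nonincreasing in $w$, and hence in $v$. Lemmas 2 and 9 give $\mathbf E_\mu\theta_e(w)\le\beta_e+\gamma$.

Let $w^{-i}\le w$ be the board with any request of agent $i$ erased. Given $w^{-i}$, resting has relative weight $1$. By (F3), holding $e\in E_i$ has relative weight

$$2z_e\int_{\beta_e}^\infty\exp\big(-(u-\theta_e(w^{-i}))_+\big)\,du=2z_e\big(1+\theta_e(w^{-i})-\beta_e\big).$$

We have $\theta_e(w^{-i})\le\theta_e(w)$ and $2z(E_i)\le\frac12$. Jensen's inequality yields

$$\Pr(i\text{ rests})=\mathbf E_\mu\frac1{1+\sum_{e\in E_i}2z_e(1+\theta_e(w^{-i})-\beta_e)}\ge\frac1{1+(1+\gamma)/2}=\frac1{2+3\kappa}.\qquad∎$$

### C. The Reward

**Lemma 11.** *Let $Y$ contain at most one move per agent, independently across agents, with $\Pr(e\in Y)\le\zeta x_e$. Then*

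$$\mathbf Ef(Y)\le\Big(1+\frac{\zeta k}{1-\zeta}\Big)\mathbf Ef(G(Y)).$$

*Proof:* Let the greedy procedure select $g_1,g_2,\dots$, with marginal values $d_1\ge d_2\ge\cdots\ge0$. For $e\notin Y$, let $c_e(Y)=d_j$, where $j$ is the first index for which $\{g_1,\dots,g_j,e\}$ is infeasible. We say that $e$ is charged to step $j$. If there is no such index, let $c_e(Y)=0$.

For type (M), the moves charged to the first $j$ steps lie in a set of rank $j$, so their $x$-mass is at most $j$. For type (G), those charged to step $j$ lie in $N(g_j)$, which has $x$-mass at most $k$. In both cases, summation by parts gives

$$\sum_{e\notin Y}x_ec_e(Y)\le k\sum_jd_j=kf(G(Y)).\tag{6}$$

If $e\in Y\setminus G(Y)$, removing $e$ from $Y$ does not change the greedy run. The move $e$ was a candidate at the step that blocked it, so $f(e\mid G(Y))\le c_e(Y\setminus\{e\})$. Thus

$$f(Y)\le f(G(Y))+\sum_{e\in Y}c_e(Y\setminus\{e\}).$$

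For $e\in E_i$, independence and $\Pr(Y\cap E_i=\emptyset)\ge1-\zeta$ give

$$\mathbf E\big[\mathbf 1\{e\in Y\}c_e(Y\setminus\{e\})\big]\le\zeta x_e\,\mathbf Ec_e(Y\setminus E_i)\le\frac{\zeta x_e}{1-\zeta}\mathbf E\big[\mathbf 1\{Y\cap E_i=\emptyset\}c_e(Y)\big].$$

Sum over $e$ and apply (6). ∎

We can now state the main result.

**Theorem 1.** *Consider the MMDP of Section IV-A, with communicating agents that can wait in place and a monotone submodular reward of the executed moves. The parameters of Algorithm 1 can be computed in randomized polynomial time, and each round uses polynomially many arithmetic operations and oracle calls. With high probability over that computation, the long-run expected average reward $J$ from every initial state satisfies*

$$J\ge\frac{\mathrm{OPT}}{25}\quad\text{for matroid interference (M)},\qquad J\ge\frac{\mathrm{OPT}}{25k}\quad\text{for graph interference (G)}.$$

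*Proof:* Lemmas 5 and 9 give the offline running time. A round needs only span or adjacency tests and one greedy run.

Count only the first time step of each round. By Proposition 1, $J\ge\frac12\mathbf Ef(G(Z\cap\Lambda))$. Let $p$ be the bound of Lemma 10. Apply Lemma 11 conditionally on $\Lambda$, and then Lemma 1, to get

$$J\ge\frac p2\Big(1+\frac{\zeta k}{1-\zeta}\Big)^{-1}\mathbf Ef(Z).$$

For a fixed set $T$, the expected gain from adding $R(z)\cap E_i$ is at most $\sum_{e\in E_i}z_ef(e\mid T)$. This is exactly the expected gain from adding $Z\cap E_i$. Replacing one agent at a time shows that $\mathbf Ef(Z)\ge F(z)$.

For type (M), Lemma 5 now gives

$$J\ge\frac12\cdot\frac34\cdot\frac{(1-\kappa)^2}{2+3\kappa}\,\big(1-\exp(-1/4)\big)\,\mathrm{OPT}\ge0.0407\,\mathrm{OPT}.$$

For type (G), we have $1+\zeta k/(1-\zeta)\le6/5$ and $1-\exp(-\zeta)\ge0.153/k$. Hence

$$J\ge\frac12\cdot\frac56\cdot\frac34\,(1-\kappa)^2\,\frac{0.153}k\,\mathrm{OPT}\ge\frac{0.047}k\,\mathrm{OPT}.\qquad∎$$

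## VI. Congestion and Limits of the Guarantee

### A. Threshold Congestion

In the multi-robot study of [1], a move becomes less likely to succeed once its destination is crowded. We consider the variant in which agents may wait and a failed attempt leaves the agent in place.

Each move belongs to a cell $c$ with an integer threshold $K_c\ge1$ and a parameter $\rho_c\in[0,1]$. If at most $K_c$ moves of the cell are attempted, all are executed. Otherwise, each is executed independently with probability $\rho_c$. The reward is $f$ of the executed set.

**Corollary 1.** *In this model, with communicating agents and arbitrary $K_c$ and $\rho_c$, a policy that earns $1/50$ of the centralized optimum can be computed in randomized polynomial time.*

*Proof:* Build a type (M) instance with two copies of each move. The *fast* copy has the original transition law, and at most $K_c$ fast moves of cell $c$ may be executed together. The *slow* copy is unconstrained. It succeeds with probability $\rho_c$ and otherwise stays in place. Let $f'$ be the expected value of $f$ on the moves that have a successful copy. Then $f'$ is monotone and submodular.

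Labeling the attempts in crowded cells as slow reproduces any policy of the congestion model, so the new optimum is at least as large.

Conversely, one step of the new instance can be simulated in two steps of the congestion model. First attempt the fast moves, and then the slow ones. In a cell with at most $K_c$ slow moves, attempt each only with probability $\rho_c$. The transition law is correct, and by subadditivity the two expected rewards sum to at least the value of $f'$. Theorem 1 completes the proof. ∎

### B. Hardness

The lower bound on $J$ in the proof of Theorem 1 is a known multiple of $F(z)$, which can be estimated by sampling marginal values as in Lemma 5. Our method therefore also approximates the number $\mathrm{OPT}$. The next result limits any such approximation.

**Proposition 2.** *Fix $\epsilon>0$.*

1. *Even without interference, approximating $\mathrm{OPT}$ with ratio $1-1/\mathrm e+\epsilon$ is NP-hard.*
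2. *There is an absolute constant $C$ such that, for all large $k$, no randomized polynomial-time algorithm approximates $\mathrm{OPT}$ with ratio $C/k$ for type (G), unless $\mathrm{NP}\subseteq\mathrm{BPP}$.*
3. *Suppose that an agent that executes no move is sent to a designated state instead of waiting. Then approximating $\mathrm{OPT}$ within a factor $m^{1-\epsilon}$ is NP-hard, even for additive rewards and unit-capacity cells.*

*Proof:* With single-state agents, the model contains maximum coverage and, under type (G), $k$-set packing. The first two claims are then the hardness results for those problems in [25] and [26].

For the third, take a graph on $m$ vertices with no isolated vertex and independence number $\alpha$. Create one agent per vertex, with a single action. Its states are its incident edges and a designated state *off*. A move at an edge earns $1$ and leads to a uniformly random incident edge. Two moves at the same edge conflict. The move at *off* is unconstrained and earns nothing. It leads to a random incident edge with probability $\eta=1/(2m^4)$ and otherwise stays at *off*.

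The agents of an independent set can eventually all be on and remain on, so $\mathrm{OPT}\ge\alpha$. If two adjacent agents are on, then with probability at least $m^{-2}$ one of them is switched off within two steps. Indeed, either one of them does not move, or both reach their common edge with at least that probability.

Switch-offs have long-run rate at most $m\eta$. Hence the fraction of steps at which two adjacent agents are on is at most $2m^3\eta$, and $\mathrm{OPT}\le\alpha+2m^4\eta=\alpha+1$. The claim follows because approximating $\alpha$ within $m^{1-\epsilon}$ is NP-hard for every $\epsilon>0$ [27]. ∎

## VII. Conclusions

For communicating agents that can wait, scalable planning with submodular rewards does not require weak coupling. Under any matroid interference constraint, local action choices with arbitrated timing achieve a constant fraction of the centralized average reward. Conflict graphs admit the optimal order $1/k$. We have not optimized the constant $25$, and our bounds do not address the length of the initial transient. The best constant and the extension to intersections of general matroids remain open.

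## Appendix

*Proof of Lemma 5:* Let $U$ be the maximum of $\mathbf Ef(O)$ over random sets $O$ whose vector of marginals lies in $Q$.

For any policy, consider $I_t$ at a uniformly random time $t<T$. Its marginals lie in $\mathcal P$ and sum to at most one on each $E_i$. The numbers of an agent's executed moves that start and that end at a given state differ by at most one, so (1) holds up to $1/T$. Passing to a convergent subsequence that attains the limit superior shows that $\mathrm{OPT}\le U$.

For $v\in Q$, the restriction of $v$ to one agent lies in $Q$ and is the marginal vector of a random set with at most one element. Hence $\sum_ev_ef(\{e\})\le mU$.

Put $\eta=\kappa/(4m)$, $L=\lceil2m/\kappa\rceil$ and $\Delta=\zeta/L$. Starting from $u=0$, repeat the following $L$ times.

1. Estimate each $D_e=\mathbf Ef(e\mid R(u))$ within $\eta f(\{e\})$ by sampling.
2. Maximize the estimated linear function over $Q$, obtaining $v$. This takes polynomial time [21].
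3. Replace $u$ by $u+\Delta v$.

Let $x^*$ be the marginals of a random set attaining $U$. Submodularity gives $U\le F(u)+x^*\cdot D$, so $v\cdot D\ge(1-2\eta m)U-F(u)$.

The set $R(u+\Delta v)$ stochastically contains the union of independent copies of $R(u)$ and $R(\Delta v)$. Also, $\Pr(R(\Delta v)=\{e\})\ge\Delta v_e(1-\Delta m)$. Therefore

$$F(u+\Delta v)-F(u)\ge\Delta(1-\Delta m)\big((1-2\eta m)U-F(u)\big).$$

After $L$ steps, $u=\zeta\bar v$ for some $\bar v\in Q$, and

$$F(\zeta\bar v)\ge(1-2\eta m)\big(1-\exp(-\zeta(1-\Delta m))\big)U\ge(1-\kappa)\big(1-\exp(-\zeta)\big)U.$$

Let $x^0>0$ list each agent's stationary state-action probabilities under uniformly random actions. Since singletons are feasible, $\mathbf 1/n\in\mathcal P$, and thus $x^0/n\in Q$. Set

$$x=(1-\kappa)\bar v+\frac\kappa n\,x^0,\qquad\bar x=(1-\kappa)\bar v+\frac\kappa n\,\mathbf 1.$$

Monotonicity and Lemma 1 give $F(\zeta x)\ge(1-\kappa)F(\zeta\bar v)$, as required. ∎

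*Proof of Lemma 10 for type (G):* Here put $y=2z=x/(3k)$, so that $y(N(e))\le1/3$ and $y(E_i)\le1/6$. By (2), a board has probability proportional to its *weight*, the product of $y_e$ over its requests.

Suppose $e\in E_i$ is pending, and let $D$ be the set of requests reachable from $e$, including $e$ itself. All edges between $D$ and the other requests point into $D$. The board is therefore determined by its restrictions to these two sets, and the restriction outside $D$ lies in $\Omega_i$. Hence

$$\Pr(e\text{ is pending})\le\tau_e\Pr(i\text{ rests}),$$

where $\tau_e$ is the total weight of the boards that contain $e$ and in which every request is reachable from $e$.

In such a board, let $d(e')$ be the length of a longest directed path from $e$ to $e'$. Give each $e'\ne e$ a parent among its in-neighbors of depth $d(e')-1$. The resulting rooted tree determines $d$. Every edge points toward larger depth, so the tree determines the board. Thus $\tau_e$ is at most the total weight of the subtrees of the conflict graph rooted at $e$.

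Let $\tau_e^{(j)}$ be the total weight of those subtrees that have depth at most $j$. Then $\tau_e^{(0)}=y_e$, and by induction

$$\tau_e^{(j+1)}\le y_e\prod_{e'\in N(e)}\big(1+\tau_{e'}^{(j)}\big)\le y_e\exp(2/3)\le2y_e.$$

Summing over $e\in E_i$ gives $1-\Pr(i\text{ rests})\le\frac13\Pr(i\text{ rests})$. Hence $\Pr(i\text{ rests})\ge3/4$. ∎
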